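# Recovering Eigenvalues from Their Smooth Convex Approximation

Claude

*Autonomous unpublished manuscript*

## Summary

Shi [13] constructed a smooth convex approximation $\chi_\kappa(\varepsilon,X)$ to the sum of the $\kappa$ largest eigenvalues of a real symmetric $n\times n$ matrix $X$. We fix $\varepsilon>0$ and ask how much of the spectrum survives in the $n$ numbers $\chi_1(\varepsilon,X),\dots,\chi_n(\varepsilon,X)$.

We prove that they determine the spectrum exactly. If they are known within $\varepsilon e^{-\ell}$, where $\ell$ exceeds an absolute constant, then every eigenvalue is determined within
$$C\varepsilon\ln\Big(1+\frac{\ln n}{\ell}\Big).$$
Here $C$ is absolute, and nothing is assumed about norms, gaps or multiplicities. For $\ell\le\sqrt n$ this bound is optimal up to the constant.

Chapter 1 describes the question and earlier work. Chapter 2 treats exact data, and Chapters 3 and 4 treat inexact data. Chapter 5 applies the results to inverse eigenvalue problems.

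## List of Notation

- $\mathcal S_n$ is the set of real symmetric $n\times n$ matrices, with $n\ge2$. The vector $\lambda(X)$ lists the eigenvalues of $X$ in nonincreasing order.
- $F(z)=1/(1+e^{-z})$ and $H(v)=-v\ln v-(1-v)\ln(1-v)$.
- $R_u=nH(u/n)$ for $0\le u\le n$.
- $p_x(t)=\prod_{i=1}^n(1+e^{x_i}t)$ for $x\in\mathbb R^n$.
- $C$ and $c$ denote positive absolute constants, which may change from line to line.

# Chapter 1. Introduction

For $\varepsilon>0$ and $\kappa=0,\dots,n$, the smoothing function of [13] is
$$\chi_\kappa(\varepsilon,X)=\max\Big\{\lambda(X)^Tv+\varepsilon\sum_{i=1}^nH(v_i):\ v\in[0,1]^n,\ \sum_i v_i=\kappa\Big\}-\varepsilon R_\kappa. \tag{1.1}$$
In particular $\chi_0=0$, and $\chi_n$ is the trace. As an example, take $n=2$. Then
$$\chi_1(\varepsilon,X)=\frac{\lambda_1+\lambda_2}{2}+2\varepsilon\ln\cosh\frac{\lambda_1-\lambda_2}{4\varepsilon},\qquad \chi_2(\varepsilon,X)=\lambda_1+\lambda_2 .$$
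Both functions are smooth in $X$, yet both eigenvalues can be computed from them. It is natural to ask whether this holds for every $n$, and how accurate the data must be.

Earlier work uses these functions as approximations. The estimate in [13] is $0\le\sum_{i\le\kappa}\lambda_i-\chi_\kappa\le\varepsilon R_\kappa$. The same smoothing is applied to order statistics in [5], and a closely related one in [2]. Samakhoana and Grimmer [12] bound the error that such approximations must incur: for a convex smoothing of $\lambda_1$ with smoothness constant $1/\varepsilon$ in the spectral norm, it is at least of order $\varepsilon\ln n$. Estimates of this kind do not improve when the smoothed values are known more accurately.

We use all $n$ values together. By Theorems 4.2 and 4.4, for large $n$:

- accuracy equal to a small fixed multiple of $\varepsilon$ locates all eigenvalues with worst-case error of order $\varepsilon\ln\ln n$;
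- accuracy $\varepsilon n^{-K}$, for fixed $K\ge1$, locates them with worst-case error of order $\varepsilon/K$.

The closest stability results known to us concern deconvolution [11] and the recovery of a spectrum from moments [10]. They bound an average displacement, and passing from the average to the maximum costs a power of $n$. Deconvolution also takes a whole function as its data, whereas we have $n$ numbers for $n$ unknowns. Chapter 3 overcomes this difficulty with constants independent of $n$.

Our starting point is that $\chi_\kappa$ is a logarithmic capacity in the sense of Gurvits [7]. The homeomorphism in Chapter 2 is in the spirit of Davis's theorem on prescribed critical values [4], the theorem on sums of translates in [6], and results on common tangents [3]. The zero counting there, and Lemma 4.3, are classical tools for Chebyshev systems [9].

# Chapter 2. The Smoothed Sums as Coordinates

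## 2.1 Preliminaries

Since $\chi_\kappa(\varepsilon,X)=\varepsilon\chi_\kappa(1,X/\varepsilon)$, we may take $\varepsilon=1$ in proofs. For $x\in\mathbb R^n$ and real $u\in[0,n]$, put
$$P(s)=\ln p_x(e^s),\qquad \gamma_u(x)=\inf_{s\in\mathbb R}\{P(s)-us\}.$$
With $v_i=F(x_i+s)$ we have $P'=\sum v_i$ and $P''=\sum v_i(1-v_i)$. Also $|P'''|\le P''$, so
$$P''(s')\le e^{|s-s'|}P''(s). \tag{2.1}$$

For $0<u<n$, define $s_u$ by $P'(s_u)=u$, and set $s_0=-\infty$, $s_n=+\infty$. The function $u\mapsto\gamma_u(x)$ is continuous on $[0,n]$. In the interior,
$$\frac{d\gamma_u}{du}=-s_u,\qquad \frac{d^2\gamma_u}{du^2}=-\frac1{P''(s_u)}. \tag{2.2}$$

We have $zv+H(v)\le\ln(1+e^z)$, with equality at $v=F(z)$. Therefore
$$\gamma_u(x)=\max\Big\{x^Tv+\sum_iH(v_i):\ v\in[0,1]^n,\ \sum_iv_i=u\Big\}, \tag{2.3}$$
and for $0<u<n$ the maximizer is $v_i=F(x_i+s_u)$. In particular,
$$\chi_\kappa(1,X)=\gamma_\kappa(\lambda(X))-R_\kappa. \tag{2.4}$$

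## 2.2 The capacity map

**Definition 1.** Let $\mathcal P_n$ be the set of real polynomials of degree $n$ that are positive on $[0,\infty)$. For $p\in\mathcal P_n$, put
$$\operatorname{cap}_\kappa(p)=\inf_{t>0}p(t)/t^\kappa,\qquad \kappa=0,\dots,n.$$
Let $\mathcal L_n$ be the set of positive sequences $(a_0,\dots,a_n)$ with $a_\kappa^2>a_{\kappa-1}a_{\kappa+1}$ for $0<\kappa<n$.

Thus $\gamma_\kappa(x)=\ln\operatorname{cap}_\kappa(p_x)$.

**Theorem 2.1.** *The map $p\mapsto(\operatorname{cap}_0(p),\dots,\operatorname{cap}_n(p))$ is a homeomorphism from $\mathcal P_n$ onto $\mathcal L_n$.*

*Proof.* i) *The image lies in $\mathcal L_n$.* Write $a_\kappa=\operatorname{cap}_\kappa(p)$. The infimum is positive and is attained at some $t_\kappa\in(0,\infty)$, except that $t_0=0$ and $t_n=\infty$ are allowed. Put $r_\kappa=a_{\kappa-1}/a_\kappa$.

A finite positive $t_\kappa$ is a critical point of $p(t)/t^\kappa$, so it is not a critical point of $p(t)/t^{\kappa\pm1}$. Hence $a_{\kappa\pm1}<a_\kappa t_\kappa^{\mp1}$ whenever the index is in range. It follows that
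$$t_0<r_1<t_1<r_2<\dots<r_n<t_n. \tag{2.5}$$
In particular $a\in\mathcal L_n$.

ii) *The map is injective.* Substitute $u=t/(1+t)\in[0,1]$, and put
$$\tilde p(u)=(1-u)^np\Big(\frac{u}{1-u}\Big),\qquad T_a(u)=\max_\kappa a_\kappa u^\kappa(1-u)^{n-\kappa}.$$
The polynomial $\tilde p$ has degree at most $n$. It satisfies $\tilde p\ge T_a$, with equality at the images $u_\kappa$ of the $t_\kappa$.

Suppose that $q$ has the same capacities, with contact points $u_\kappa'$. Then $\tilde p-\tilde q$ is nonpositive at $u_\kappa$ and nonnegative at $u_\kappa'$. So it vanishes on the closed segment between these points at least once. By (2.5), the $n+1$ segments are disjoint. Thus $p=q$.

iii) *The map is open and onto.* The set $\mathcal P_n$ is open and convex in $\mathbb R^{n+1}$. Each capacity is concave, hence continuous. By invariance of domain, the map is open. Since $\mathcal L_n$ is convex in logarithmic coordinates, it remains to show that the image is closed in $\mathcal L_n$.

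Let the capacities $a^j$ of $p_j$ converge to $a\in\mathcal L_n$. The functions $T_{a^j}$ are uniformly Lipschitz. Hence the values and the first divided differences of $\tilde p_j$ at its contact points are bounded. By (2.5), the distances $u_{\kappa+2}-u_\kappa$ stay away from zero, so the higher divided differences are bounded too.

By Newton's interpolation formula, a subsequence of $\tilde p_j$ converges. Its limit is at least $T_a>0$ on $[0,1]$, so it comes from some $p\in\mathcal P_n$. By continuity, $p$ has capacities $a$. □

Applying this to $p_{\lambda(X)/\varepsilon}$ answers the question for exact data.

**Corollary 2.2.** *Fix $\varepsilon>0$ and let $X,Y\in\mathcal S_n$. Then $\chi_\kappa(\varepsilon,X)=\chi_\kappa(\varepsilon,Y)$ for all $\kappa$ if and only if $\lambda(X)=\lambda(Y)$.*

## 2.3 Real zeros

Only polynomials with real zeros come from symmetric matrices. The next lemma describes the second differences of their logarithmic capacities.

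**Lemma 2.3.** *Let $x_1\ge\dots\ge x_n$ and $0<\kappa<n$. Put $\Gamma=2\gamma_\kappa(x)-\gamma_{\kappa-1}(x)-\gamma_{\kappa+1}(x)$.*

*(a) If $x$ is not constant, then $\Gamma>2R_\kappa-R_{\kappa-1}-R_{\kappa+1}$.*

*(b) If $x_\kappa=x_{\kappa+1}$, then $\Gamma\le\ln16$.*

*Proof.* (a) If the $v_i$ sum to $u$ and are not all equal, then $\sum v_i(1-v_i)<u(n-u)/n$. Also $d^2R_u/du^2=-n/(u(n-u))$. So $\gamma_u-R_u$ is strictly concave by (2.2).

(b) Let $v$ be the maximizer in (2.3) for $u=\kappa$, and put $m_i=\min(v_i,1-v_i)$. If $v_\kappa\le1/2$, then
$$\sum_i m_i\ge\sum_{i\ge\kappa}v_i\ge1.$$
Otherwise $v_{\kappa+1}=v_\kappa>1/2$, and $\sum_i m_i\ge\sum_{i\le\kappa+1}(1-v_i)\ge1$.

Put $\theta=1/\sum m_i\le1$. The vectors $v\pm\theta m$ are feasible for $u=\kappa\pm1$. Using convexity in $\theta$, we get
$$\Gamma\le\sum_i\big[2H(v_i)-H(v_i+\theta m_i)-H(v_i-\theta m_i)\big]\le\theta\sum_i\big[2H(m_i)-H(2m_i)\big].$$
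The function $2H(m)-H(2m)$ is convex on $[0,1/2]$, with end values $0$ and $\ln4$. So it is at most $m\ln16$, which proves (b). □

Hutchinson [8] showed that positive coefficients satisfying $a_\kappa^2\ge4a_{\kappa-1}a_{\kappa+1}$ force real zeros. We obtain a counterpart for capacities.

**Theorem 2.4.** *If the capacities of $p\in\mathcal P_n$ satisfy $a_\kappa^2\ge16a_{\kappa-1}a_{\kappa+1}$ for $0<\kappa<n$, then all zeros of $p$ are real. For every $n\ge2$, the constant $16$ is the smallest possible.*

*Proof.* By Theorem 2.1, the set $\mathcal U$ of polynomials satisfying these inequalities strictly is connected. Its members with only real zeros form a relatively closed subset. By Lemma 2.3(b) their zeros are simple, so this subset is also open.

For nonincreasing $x$, (2.3) gives
$$0\le\gamma_\kappa(x)-\sum_{i\le\kappa}x_i\le n\ln2. \tag{2.6}$$
Hence the subset contains $p_x$ whenever the entries of $x$ are far enough apart. It therefore equals $\mathcal U$. The case of weak inequalities follows from continuity of the inverse in Theorem 2.1.

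For sharpness, let $0<b<2$ and consider
$$p(t)=(1+bt+t^2)\prod_{j=1}^{n-2}(1+L^{-j}t),$$
which has nonreal zeros. As $L\to\infty$ it decreases to $1+bt+t^2$ on $t>0$. So $(a_0,a_1,a_2)\to(1,b+2,1)$, and $a_1^2/(a_0a_2)\to(b+2)^2$.

Moreover $p_x/2\le p\le p_x$ on $t>0$, where $x=(0,0,-\ln L,\dots,-(n-2)\ln L)$. By (2.6), all the other ratios tend to infinity. Now take $b$ close to $2$. □

# Chapter 3. Stability of the Polynomial

At $x=0$, the contact points in Theorem 2.1 are $u_\kappa=\kappa/n$. The linearized inverse problem is then polynomial interpolation at equally spaced points, which amplifies errors exponentially in $n$ [15]. We show that, among polynomials with real zeros, there is nevertheless an estimate independent of $n$.

## 3.1 Preliminaries

Let
$$M(s)=\max_{\kappa=0,\dots,n}\{\gamma_\kappa(x)+\kappa s\}.$$
This is the polygon formed by the tangents and asymptotes of $P$ with integer slope. By (2.2), its corners are
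$$b_\kappa=\gamma_{\kappa-1}(x)-\gamma_\kappa(x)=\int_{\kappa-1}^{\kappa}s_u\,du,\qquad \kappa=1,\dots,n.$$

**Lemma 3.1.** *(a) $0\le P-M\le\ln2$.*

*(b) Both $s_\kappa-b_\kappa$ and $b_\kappa-s_{\kappa-1}$ are at least $1/(1+4P''(b_\kappa))$.*

*Proof.* (a) The lower bound is immediate. On $(s_\kappa,s_{\kappa+1})$, put $\theta=P'-\kappa\in(0,1)$. The numbers $P'$ and $P''$ are the mean and variance of a sum $S$ of independent Bernoulli variables. Since $(S-\kappa)(S-\kappa-1)\ge0$, we get $\theta'\ge\theta(1-\theta)$.

The heights of $P(s)$ above the lines of slopes $\kappa$ and $\kappa+1$ are therefore
$$\int_{s_\kappa}^s\theta\le-\ln(1-\theta(s)),\qquad \int_s^{s_{\kappa+1}}(1-\theta)\le-\ln\theta(s).$$
One of these is at most $\ln2$.

(b) Let $\kappa<n$ and $d=s_\kappa-b_\kappa$. Since $s_u$ increases, $d\ge\frac12(s_\kappa-s_{\kappa-1/2})$. By (2.1),
$$\tfrac12\le\int_{b_\kappa-d}^{b_\kappa+d}P''\le2P''(b_\kappa)(e^d-1).$$
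Now use $\ln(1+z)\ge z/(1+z)$. The other distance is handled symmetrically. □

For the rest of this chapter, let $x,y\in\mathbb R^n$ satisfy
$$|\gamma_\kappa(x)-\gamma_\kappa(y)|\le\delta\le1,\qquad \kappa=0,\dots,n. \tag{3.1}$$
Let $Q$, $s'_\kappa$ and $b'_\kappa$ be the analogues for $y$ of $P$, $s_\kappa$ and $b_\kappa$. Put $h=P-Q$.

The two polygons differ by at most $\delta$, so $|h|\le2$. By (2.1), $P(s+1)-2P(s)+P(s-1)$ is within a factor $e$ of $P''(s)$, and similarly for $Q$. Hence
$$c(1+P'')\le1+Q''\le C(1+P''). \tag{3.2}$$
Finally, the definition of $\gamma_\kappa$ gives
$$h(s_\kappa)\le\delta,\qquad h(s'_\kappa)\ge-\delta\qquad(0<\kappa<n). \tag{3.3}$$
So every interval containing a point $s_\kappa$ and a point $s'_j$, with $0<\kappa,j<n$, contains a point where $|h|\le\delta$.

We treat separately the points where $P''$ is large and those where it is small.

## 3.2 Points of large curvature

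**Lemma 3.2.** *There is an absolute constant $C_1$ such that, for every integer $m\ge2$,*
$$P''(s)\ge C_1m\quad\Longrightarrow\quad|h(s)|\le e^{4m}\delta+C2^{-m}.$$

*Proof.* Put $W=P''(s)$ and take $C_1$ large. By (2.1) and (3.2), both $P''$ and $Q''$ lie between $cW$ and $CW$ on $[s-1,s+2]$.

Set $\Delta=C'/W$ with a suitable absolute constant $C'$. On every subinterval of $[s,s+1]$ of length $\Delta$, each of $P'$ and $Q'$ takes an integer value. We may assume $C_1\ge4C'$, so that $2m\Delta\le1/2$. By (3.3), we can choose
$$z_j\in[s+(2j-2)\Delta,\ s+(2j-1)\Delta]\quad\text{with}\quad|h(z_j)|\le\delta,\qquad j=1,\dots,m.$$
Since $|z_i-z_j|\ge|i-j|\Delta$, the Lagrange interpolant of $h$ at these points has absolute value at $s$ at most
$$\delta\sum_{j=1}^m\frac{(2m)^{m-1}}{(j-1)!\,(m-j)!}=\delta\,\frac{(4m)^{m-1}}{(m-1)!}\le e^{4m}\delta .$$

For $|b|\le1$ we have $|F'(a+ib)|\le F'(a)/\cos^2(b/2)$. Thus $|h''|\le CW$ on each complex unit disc centred in $[s,s+1]$. Cauchy's estimate gives $|h^{(m)}|\le C(m-2)!\,W$ on that interval. The interpolation remainder is therefore at most
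$$\frac{CW(2m\Delta)^m}{m(m-1)}\le C2^{-m}. \qquad\square$$

## 3.3 Points of small curvature

Here there are too few nearby points for local interpolation. We count zeros in an annulus instead.

**Lemma 3.3.** *There are absolute constants $C_2,c_2>0$ with the following property. If $w\ge C_2$, $\delta\le e^{-C_2w}$ and $P''(s_*)\le c_2w$, then $|h(s_*)|\le Ce^{-cw}$.*

*Proof.* Take $C_2$ large and $c_2<e^{-4}$. Put $f=p_x-p_y$. Lemma 3.1(a) gives
$$|f(e^{s+i\theta})|\le8e^{M(s)}. \tag{3.4}$$

i) *Choice of an annulus.* We claim that there is a compact interval $J\supset[s_*-4,s_*+4]$ on which $P''\le w$, and at each endpoint $a$ of which
$$|f(e^{a+i\theta})|\le C\exp\{M(a)-cw(1-\cos\theta)\}. \tag{3.5}$$
We take $c\le1/2$ in this estimate.

Start with the component of $\{P''<w\}$ that contains $s_*$. It contains $[s_*-4,s_*+4]$ by (2.1). At a finite endpoint $a$ we have $P''(a)=w$ and, by (3.2), $Q''(a)\ge cw$. With $v_i=F(x_i+a)$,
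$$\frac{|p_x(e^{a+i\theta})|}{p_x(e^a)}=\prod_i\big(1-2v_i(1-v_i)(1-\cos\theta)\big)^{1/2}\le e^{-P''(a)(1-\cos\theta)}.$$
The analogous bound holds for $p_y$, and (3.5) follows.

As $s\to\pm\infty$, the quantity $|f(e^{s+i\theta})|e^{-M(s)}$ converges uniformly in $\theta$ to a limit at most $2\delta\le2e^{-w}$. So an infinite endpoint may be replaced by a sufficiently distant finite one. This proves the claim.

ii) *Choice of nodes.* Let $b_k,\dots,b_l$ be the corners of $M$ in the interior of $J$. For these indices, $|b_\kappa-b'_\kappa|\le2\delta$ and $Q''(b'_\kappa)\le Cw$. Apply Lemma 3.1(b) to both $x$ and $y$. Since $\delta\le e^{-C_2w}$, there is $\sigma=c/w$ such that
$$s_\kappa,\ s'_\kappa\in[b_\kappa+\sigma,\ b_{\kappa+1}-\sigma],\qquad k\le\kappa<l.$$
By (3.3), this interval contains a node $\beta_\kappa$ with $|h(\beta_\kappa)|\le\delta$. Writing $t_\kappa=e^{\beta_\kappa}$, we obtain
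$$|f(t_\kappa)|\le4\delta e^{M(\beta_\kappa)}. \tag{3.6}$$
If the interior of $J$ contains no corner, we use no nodes and let $k$ be the slope of $M$ on $J$.

Put $N(s)=ks+\sum_\kappa(s-\beta_\kappa)_+$. Nodes and corners alternate, so
$$N'-M'\in\{0,1\}\quad\text{almost everywhere on }J. \tag{3.7}$$
The value is $0$ on $(b_\kappa,\beta_\kappa)$ and $1$ on $(\beta_\kappa,b_{\kappa+1})$.

iii) *Making the nodes exact zeros.* Define
$$L_j(z)=\Big(\frac z{t_j}\Big)^k\prod_{\kappa\ne j}\frac{1-z/t_\kappa}{1-t_j/t_\kappa},\qquad g=\sum_jf(t_j)L_j .$$
For $|z|=e^s$ we have
$$\ln|1-z/t_\kappa|\le(s-\beta_\kappa)_++e^{-|s-\beta_\kappa|},$$
$$\ln|1-t_j/t_\kappa|=(\beta_j-\beta_\kappa)_++\ln\big(1-e^{-|\beta_j-\beta_\kappa|}\big).$$
The nodes are at least $2\sigma$ apart. By comparison with integrals, the absolute values of the last terms in these formulas sum to at most $C/\sigma$. With $N_j(s)=N(s)-(s-\beta_j)_+$, this gives
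$$\ln|L_j(z)|\le N_j(s)-N_j(\beta_j)+Cw.$$

By (3.7), $N_j-M$ is nondecreasing on $J$ to the left of $\beta_j$ and nonincreasing to the right. On moving from $\beta_j$ to $s\in J$, it drops by at least $\sigma$ for every node passed. Summing a geometric series and using (3.6), we get
$$|g(e^{s+i\theta})|\le\delta e^{Cw}e^{M(s)}\le e^{M(s)-w},\qquad s\in J, \tag{3.8}$$
provided $C_2$ is large enough.

The polynomial $\tilde f=f-g$ vanishes at every $t_\kappa$. By (3.8), it also satisfies (3.5), with a larger constant $C$.

iv) *Counting zeros.* Suppose that $\tilde f\not\equiv0$, and put
$$U(s)=\frac1{2\pi}\int_{-\pi}^{\pi}\ln|\tilde f(e^{s+i\theta})|\,d\theta .$$
By Jensen's formula, $U$ is continuous and piecewise linear, and its slope counts the zeros of $\tilde f$ in $|z|<e^s$. Hence $U'-N'$ is integer valued and nondecreasing.

By (3.7), $(U-M)'\le0$ while $U'-N'\le-1$, and $(U-M)'\ge0$ once $U'-N'\ge0$. So $U-M$ attains its maximum over $J$ at an endpoint. Averaging the logarithm of (3.5) for $\tilde f$ yields
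$$U-M\le C-cw\quad\text{on }J. \tag{3.9}$$

v) *Passing to a single point.* By (3.4) and (3.8), the function
$$V(\zeta)=\ln|\tilde f(e^\zeta)|-M(\operatorname{Re}\zeta)-\ln9$$
is nonpositive on the disc $|\zeta-s_*|\le4$. This disc contains the rectangle $|\operatorname{Re}\zeta-s_*|\le2$, $|\operatorname{Im}\zeta|\le\pi$, which has half its area. By (3.9), the mean of $V$ over the disc is at most $C-cw$.

Since $M\le P$, Taylor's formula and (2.1) bound the mean of $M(\operatorname{Re}\zeta)$ by $P(s_*)+CP''(s_*)$. Subharmonicity of $\ln|\tilde f(e^\zeta)|$ now gives
$$\ln|\tilde f(e^{s_*})|\le P(s_*)+C+Cc_2w-cw .$$
Here $C$ and $c$ do not depend on $c_2$. Choose $c_2$ small and use (3.8). Then
$$|1-e^{-h(s_*)}|=|f(e^{s_*})|\,e^{-P(s_*)}\le Ce^{-cw}.$$
If $\tilde f\equiv0$, this follows from (3.8) alone. Since $|h|\le2$, the lemma is proved. □

We can now prove the main estimate of this chapter.

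**Theorem 3.4.** *There are absolute constants $C,c>0$ such that (3.1) implies*
$$\sup_{t>0}\Big|\ln\frac{p_x(t)}{p_y(t)}\Big|\le C\delta^{c}.$$

*Proof.* The case $\delta=0$ follows from Theorem 2.1. Since $|h|\le2$, we may assume that $\ell=\ln(1/\delta)$ is large. Take
$$w=\ell/C_2,\qquad m=\lfloor\min(c_2w/C_1,\ \ell/8)\rfloor .$$
Apply Lemma 3.3 where $P''\le c_2w$, and Lemma 3.2 elsewhere. Both give $|h|\le Ce^{-c\ell}$. □

# Chapter 4. Recovery of the Eigenvalues

For $X,Y\in\mathcal S_n$, write
$$d_\varepsilon(X,Y)=\max_\kappa|\chi_\kappa(\varepsilon,X)-\chi_\kappa(\varepsilon,Y)|.$$
For $x,y\in\mathbb R^n$, put $D(u)=\#\{i:x_i>u\}-\#\{i:y_i>u\}$. Since $F$ is the derivative of $\ln(1+e^u)$, the function $h=P-Q$ satisfies
$$h(s)=\int_{\mathbb R}D(u)F(u+s)\,du. \tag{4.1}$$

## 4.1 The upper bound

**Lemma 4.1.** *Let $K$ be entire, real on $\mathbb R$, and integrable on the line $\operatorname{Im}z=\pi$. Suppose that $K(z)\to0$ uniformly in $|\operatorname{Im}z|\le\pi$ as $|\operatorname{Re}z|\to\infty$. Then*
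$$\Big|\int_{\mathbb R} DK\Big|\le\frac{\|h\|_\infty}{\pi}\int_{\mathbb R}|K(s+i\pi)|\,ds .$$

*Proof.* Apply the residue theorem to $K(z)/(1-e^{z-u})$ on the strip. This gives
$$K(u)=\int_{\mathbb R}F(u-s)\,\frac{K(s+i\pi)-K(s-i\pi)}{2\pi i}\,ds .$$
Multiply by $D(u)$, integrate, and use (4.1). □

**Theorem 4.2.** *There are absolute constants $C$ and $\ell_0$ such that, for all $n\ge2$, $\varepsilon>0$, $\ell\ge\ell_0$ and $X,Y\in\mathcal S_n$,*
$$d_\varepsilon(X,Y)\le\varepsilon e^{-\ell}\quad\Longrightarrow\quad\|\lambda(X)-\lambda(Y)\|_\infty\le C\varepsilon\ln\Big(1+\frac{\ln n}{\ell}\Big).$$

*Proof.* Take $\varepsilon=1$, $x=\lambda(X)$ and $y=\lambda(Y)$. For large $\ell_0$, Theorem 3.4 gives $\|h\|_\infty\le e^{-2A}$ with $A=c\ell$.

By symmetry it suffices to bound $\eta$ when $x_\kappa-y_\kappa=2\eta>0$. A common translation of $x$ and $y$ does not change $\|h\|_\infty$, so assume that $x_\kappa=\eta$ and $y_\kappa=-\eta$. Then $D\ge1$ on $(-\eta,\eta)$, and $D\ge-n$ everywhere. If $K$ is as in Lemma 4.1, and is nonnegative and integrable on $\mathbb R$, then
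$$\int_{\mathbb R}K-(n+1)\int_{|u|>\eta}K\le\frac{e^{-2A}}\pi\int_{\mathbb R}|K(s+i\pi)|\,ds. \tag{4.2}$$
Put $m=\lceil\ln n\rceil$, so that $\ln n\le m\le2\ln n$.

*Case 1): $A\ge m$.* Take
$$K(u)=\Big(\frac{\sin Bu}{Bu}\Big)^{2m},\qquad B=\frac{A}{2\pi m}.$$
Since $K\ge2/3$ for $|Bu|\le m^{-1/2}$, we have $\int K\ge4/(3B\sqrt m)$. The inequality $|\sin z/z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$ gives $\int|K(s+i\pi)|\,ds\le4e^A/B$.

If $B\eta\ge10$, then (4.2) implies
$$\frac4{3\sqrt m}-2(e^m+1)10^{1-2m}\le\frac4\pi e^{-m},$$
which is false for every $m\ge1$. Thus $\eta\le20\pi m/A$. Since $\ln n/A\le1$, this is at most $C\ln(1+\ln n/A)$.

*Case 2): $A<m$.* Take
$$K(u)=\exp\{-A(\cosh(u/4)-1)\}.$$
Then $\int K\ge c/\sqrt A$ and $\int|K(s+i\pi)|\,ds\le Ce^A$. For large $\ell_0$, the right side of (4.2) is therefore at most $\frac12\int K$.

Also $K(\eta+u)\le K(\eta)K(u)$ for $u\ge0$, so $\int_{|u|>\eta}K\le K(\eta)\int K$. Hence $K(\eta)\ge1/(2n+2)$, that is,
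$$\cosh(\eta/4)\le1+\frac{\ln(2n+2)}A .$$
Since $\ln n/A\ge1/2$, we again get $\eta\le C\ln(1+\ln n/A)$.

Substituting $A=c\ell$ completes the proof. □

## 4.2 The lower bound

We first construct a real function $D$ that makes (4.1) small. We then round it to integer values with a classical fact from Markov's moment problem [9].

**Lemma 4.3.** *Let $\xi:[-L,L]\to[-1,1]$ be measurable, and let $\zeta$ be continuous and strictly increasing on $[-L,L]$. For every integer $m\ge1$ there is a function $\xi_0$ with values $\pm1$ and at most $m$ jumps such that $\int(\xi-\xi_0)\zeta^j=0$ for $0\le j<m$.*

*Proof.* Among functions bounded by $1$ with the same first $m$ moments as $\xi$, let $\xi_0$ maximize $\int\xi_0\zeta^m$. It exists by weak-* compactness. Its vector of $m+1$ moments lies on the boundary of the convex set of moment vectors of all functions bounded by $1$. A supporting hyperplane shows that $\xi_0=\operatorname{sign}q(\zeta)$ almost everywhere, for a nonzero polynomial $q$ of degree at most $m$. □

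**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. For all $n\ge2$, $\varepsilon>0$ and $1\le\ell\le\sqrt n$, there are diagonal matrices $X,Y\in\mathcal S_n$ with*
$$d_\varepsilon(X,Y)\le\varepsilon e^{-\ell},\qquad\|\lambda(X)-\lambda(Y)\|_\infty\ge c\,\varepsilon\ln\Big(1+\frac{\ln n}{\ell}\Big).$$

*Proof.* Take $\varepsilon=1$. For bounded $n$, the pair $X=0$, $Y=e^{-\ell}I/n$ suffices. So let $n$ be large. By the definition of $\gamma_\kappa$, the condition on $d_1$ follows from $\|h\|_\infty\le e^{-\ell}$.

Put $\Lambda=\max(\ell,\ln n)\le\sqrt n$ and $Z=\Lambda/\ell\ge1$. Choose an odd integer $m\in[\Lambda+1,\Lambda+3]$. For a small absolute constant $b_0\le1$, set
$$\tau=\frac{\ln n}{10m},\qquad b=b_0Z^{1/4},\qquad \eta=\operatorname{arsinh}(\tau b),\qquad L=\operatorname{arsinh}b,\qquad \rho=\frac b{\sqrt{1+b^2}}.$$

i) *A real profile.* On $0<\operatorname{Im}z\le\pi/2$ we have $\operatorname{Im}\sinh z>0$. So the principal roots
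$$\alpha=\sqrt{b^2-\sinh^2z},\qquad\beta=\sqrt{\tau^2b^2-\sinh^2z}$$
are holomorphic and have positive real parts. Define
$$\Psi(z)=(m+3)\Big(\frac{(1+\tau)b}{\alpha+\beta}\Big)^m\Big(\frac{2\tau\alpha}{\tau\alpha+\beta}\Big)^2 .$$
The $m$th power is modelled on the Chebyshev polynomials for two symmetric intervals [1]. The function $\Psi$ extends continuously to the real axis and decays exponentially as $|\operatorname{Re}z|\to\infty$.

Let $D_*=\operatorname{Re}\Psi$ on $\mathbb R$, and put $E=\big(\frac{1+\tau}{1-\tau}\big)^{m/2}\le n^{1/5}$. The function $D_*$ is even, and it behaves as follows.

- On $[0,\eta]$ it increases from $m+3$ to $4(m+3)E$.
- On $[\eta,L]$, write $\alpha=r\cos\theta$ and $\beta=-ir\sin\theta$, where $r=b\sqrt{1-\tau^2}$ and $\theta$ runs from $0$ to $\pi/2$. Then
$$\Psi=4(m+3)E\,e^{im\theta}(1-i\tau^{-1}\tan\theta)^{-2}.$$
Its variation on this interval is at most $4(m+3)E(\pi m\tau/2+2)$.
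- On $[L,\infty)$ both roots are imaginary. Since $m$ is odd, $D_*=0$.

Hence the total variation of $D_*$ is at most $Cn^{7/10}\ln n\le n$.

ii) *Rounding.* By the coarea formula, there is $\vartheta\in(0,1)$ for which $D_1=\lfloor D_*+\vartheta\rfloor$ has variation at most $n$. Apply Lemma 4.3 to $\xi=D_*-D_1$, with $\zeta(u)=\tanh(u/2)$. Extend $\xi_0$ by zero, and let $D$ be the right-continuous version of $D_1+\xi_0$.

This function is integer valued and compactly supported. Its variation is at most $n+2m+2\le2n$. Let $x$ list the locations of its downward jumps, and $y$ those of its upward jumps, with multiplicity. The lists have equal length, and we pad both with zeros to length $n$. Then $D$ is the difference of their counting functions. Put $X=\operatorname{Diag}(x)$ and $Y=\operatorname{Diag}(y)$.

iii) *The eigenvalues differ.* We have $D(0)\ge m+2$. On $(0,\eta)$ only $\xi_0$ can jump down, so at most $m+1$ entries of $x$ lie there. Thus
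$$\#\{i:x_i\ge\eta\}>\#\{i:y_i>0\},$$
which gives $\|\lambda(X)-\lambda(Y)\|_\infty\ge\eta$.

With $t=\ln n/\ell$, we have $\tau b\ge(b_0/40)\min(t,t^{1/4})$. Hence $\eta\ge c\ln(1+t)$, where $c$ depends only on $b_0$.

iv) *The smoothed sums are close.* We have $|F|\le1$ on $|\operatorname{Im}z|\le\pi/2$. At $z=u+i\pi/2$, the roots satisfy $\alpha=\sqrt{b^2+\cosh^2u}$ and $\beta\ge\tau\alpha$. So
$$|\Psi(z)|\le(m+3)(b/\alpha)^m\le(m+3)\rho^{m-1}\frac b{\cosh u}.$$
Moving the contour to this line gives, for every real $s$,
$$\Big|\int D_*(u)F(u+s)\,du\Big|\le\pi b(m+3)\rho^{m-1}.$$

As a function of $\zeta=\tanh(u/2)$, the kernel $F(u+s)$ is holomorphic and bounded by $1$ on the unit disc. Its Taylor coefficients are therefore bounded by $1$. Since $|\zeta|\le\rho$ on $[-L,L]$, Lemma 4.3 gives
$$\Big|\int(\xi_0-\xi)(u)F(u+s)\,du\Big|\le\frac{4L\rho^m}{1-\rho}.$$

Together with (4.1), these estimates yield $\|h\|_\infty\le Cm(1+b)^3\rho^{m-1}$. Our parameters satisfy
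$$Cm(1+b)^3\le e^{C'\sqrt Z\,\ell},\qquad \rho^{m-1}\le\exp\Big\{-\tfrac12\ln(1+b_0^{-2})\sqrt Z\,\ell\Big\},$$
with $C'$ independent of $b_0$. The second estimate uses concavity of the logarithm. For small enough $b_0$ we conclude that $\|h\|_\infty\le e^{-\ell}$. □

**Remark.** We do not claim that Theorem 4.2 is sharp for $\ell>\sqrt n$.

# Chapter 5. Consequences for Inverse Eigenvalue Problems

## 5.1 The smoothed system

Let $A:\mathbb R^m\to\mathcal S_n$ be any map, and let $\lambda_1^*\ge\dots\ge\lambda_n^*$. The inverse eigenvalue problem asks for $\mathbf c$ with $\lambda(A(\mathbf c))=\lambda^*$. Sun and Sun [14] study Newton methods for this nonsmooth equation. Shi [13] instead introduces
$$G_\kappa(\varepsilon,\mathbf c)=\chi_\kappa(\varepsilon,A(\mathbf c))-\sum_{i\le\kappa}\lambda_i^*,\qquad\kappa=1,\dots,n,$$
and drives $\varepsilon$ and $G$ to zero together. We can now describe the equation $G=0$ at fixed $\varepsilon$.

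**Theorem 5.1.** *Fix $\varepsilon>0$. There is a unique $p^*\in\mathcal P_n$ with*
$$\ln\operatorname{cap}_\kappa(p^*)=R_\kappa+\frac1\varepsilon\sum_{i\le\kappa}\lambda_i^*,\qquad\kappa=0,\dots,n,$$
*and the following statements hold.*

*(a) If $p^*$ has a nonreal zero, then $G(\varepsilon,\cdot)=0$ has no solution. Otherwise $p^*=p_{\mu/\varepsilon}$ for a unique nonincreasing $\mu\in\mathbb R^n$, and $G(\varepsilon,\mathbf c)=0$ if and only if $\lambda(A(\mathbf c))=\mu$.*

*(b) All zeros of $p^*$ are real if*
$$\lambda_\kappa^*-\lambda_{\kappa+1}^*\ge\varepsilon(\ln16-2R_\kappa+R_{\kappa-1}+R_{\kappa+1})\qquad(0<\kappa<n).$$
*In particular, gaps of at least $\varepsilon\ln16$ suffice.*

*(c) If $\lambda^*$ has a repeated entry but is not constant, then $G(\varepsilon,\cdot)=0$ has no solution.*

*Proof.* The prescribed logarithmic capacities form a strictly concave sequence, so Theorem 2.1 gives $p^*$. By (2.4) and uniqueness, $G(\varepsilon,\mathbf c)=0$ is equivalent to $p_{\lambda(A(\mathbf c))/\varepsilon}=p^*$. If all zeros of $p^*$ are real, then they are negative and $p^*(0)=\operatorname{cap}_0(p^*)=1$. This proves (a).

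Part (b) follows from Theorem 2.4.

For (c), suppose that $G(\varepsilon,\mathbf c)=0$. If $A(\mathbf c)$ is a multiple of the identity, then $\lambda^*$ is constant. Otherwise Lemma 2.3(a) shows that $\lambda^*$ is strictly decreasing. Both possibilities are excluded. □

## 5.2 An exact smooth system

The obstruction in Theorem 5.1(c) disappears when the target is smoothed as well. Define
$$\widehat G_\kappa(\varepsilon,\mathbf c)=\chi_\kappa(\varepsilon,A(\mathbf c))-\chi_\kappa(\varepsilon,\operatorname{Diag}(\lambda^*)),\qquad\kappa=1,\dots,n.$$
At fixed $\varepsilon$ this differs from $G$ by a constant vector, so it is as smooth in $\mathbf c$ as $G$ is. Corollary 2.2 and Theorem 4.2 give our last result.

**Corollary 5.2.** *For every fixed $\varepsilon>0$ and every nonincreasing $\lambda^*$, the zeros of $\widehat G(\varepsilon,\cdot)$ are exactly the solutions of $\lambda(A(\mathbf c))=\lambda^*$. If $\|\widehat G(\varepsilon,\mathbf c)\|_\infty\le\varepsilon e^{-\ell}$ with $\ell\ge\ell_0$, then*
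$$\|\lambda(A(\mathbf c))-\lambda^*\|_\infty\le C\varepsilon\ln\Big(1+\frac{\ln n}{\ell}\Big).$$

## Abstract

For each fixed $\varepsilon>0$, the $n$ entropy-smoothed sums of largest eigenvalues determine the spectrum of a real symmetric $n\times n$ matrix. When these sums are known within $\varepsilon e^{-\ell}$, with $\ell$ between an absolute constant and $\sqrt n$, the worst-case eigenvalue error has order $\varepsilon\ln(1+\ln n/\ell)$. The upper bound also holds for larger $\ell$. As a consequence, the symmetric inverse eigenvalue problem has an exact reformulation in terms of the smoothed sums at any fixed $\varepsilon>0$.

**Keywords:** smoothing function, sum of eigenvalues, polynomial capacity, stability, inverse eigenvalue problem
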